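\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ddq}{\textsc{ddq}}
\newcommand{\mdp}{\textsc{mdp}}
\newcommand{\pac}{\textsc{pac}}

\title{A Hybrid PAC Reinforcement Learning Algorithm\\ That Provably Beats Its Parents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dyna-Delayed Q-learning (\ddq) algorithm of Zehfroosh and Tanner lets Delayed Q-learning and R-max write to one value table. This paper asks whether such a hybrid can have a worst-case sample complexity of lower order than both parents, when all three are optimally tuned. For \ddq\ itself the answer is no. Up to logarithms, its sample complexity is exactly $|S||A|/(\epsilon^{3}(1-\gamma)^{5})$, and so is that of Delayed Q-learning. The answer becomes yes if the model is re-solved, in place, after every successful update. For $|S|\le 1/(\epsilon(1-\gamma))$ the exact order is then $|S||A|/(\epsilon^{7/3}(1-\gamma)^{4})$, which no tuning of either parent attains. For hybrids of $k$ model-free parents, the exact exponent of $1/\epsilon$ is $2+1/(2^k-1)$. The lower bounds need only logarithmically many states.
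\end{abstract}

\section{Introduction}

A probably approximately correct (\pac) algorithm for a Markov decision process (\mdp) bounds the number of timesteps at which it is more than $\epsilon$ from optimal. This number is its sample complexity. Below, $H=1/(1-\gamma)$ is the effective horizon and logarithmic factors are omitted.

The classical model-free \pac\ algorithm is Delayed Q-learning \cite{strehl2006}, with upper bound $|S||A|H^8/\epsilon^4$. Dong et al.\ \cite{dong} gave a lower bound of order $\epsilon^{-3}$ for its standard tuning. The classical model-based algorithm is R-max \cite{brafman}, with upper bound $|S|^2|A|H^6/\epsilon^3$ \cite{kakade,strehl2009}.

Following the Dyna idea \cite{sutton}, Zehfroosh and Tanner \cite{ddq} combined the two into \ddq. They bounded its sample complexity by $\min\{|S|^2|A|H^8/\epsilon^3,\ |S||A|H^8/\epsilon^4\}$, and in their experiments it needed fewer samples than either parent. This suggests a question that a comparison of upper bounds cannot settle. \emph{Can a hybrid be better in order than both parents, however the parents are tuned?}

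Table~\ref{tab} gives the answer. The original hybrid gains nothing over Delayed Q-learning, although both are better than their known bounds by polynomial factors. A small modification, called \emph{eager} \ddq, gains a factor of at least $H/\epsilon^{2/3}$ over both parents.

\begin{table}[h]
\centering
\caption{Sample complexity under the best tuning, divided by $|S||A|$. Theorems~\ref{upper} and~\ref{lower} give the conditions.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Algorithm & Lower bound & Upper bound\\
\midrule
R-max & $H^5\epsilon^{-3}$ & ---\\
Delayed Q-learning & $H^5\epsilon^{-3}$ & $H^5\epsilon^{-3}$\\
\ddq & $H^5\epsilon^{-3}$ & $H^5\epsilon^{-3}$\\
Eager \ddq, for $|S|\le H/\epsilon$ & $H^4\epsilon^{-7/3}$ & $H^4\epsilon^{-7/3}$\\
$k$ Delayed parents, for fixed $H$ & $\epsilon^{-2-1/(2^k-1)}$ & $\epsilon^{-2-1/(2^k-1)}$\\
\bottomrule
\end{tabular}
\end{table}

The gain comes from giving the parents different jobs. Each parent alone must wait for $\epsilon^{-2}$ samples before correcting even a gross error. If that error sits behind a transition of probability $\epsilon$, the wait costs $\epsilon^{-3}$ timesteps. In the hybrid, the model-free parent can use a coarse threshold $\epsilon_1\gg\epsilon$, at which it would not be \pac\ by itself. Gross errors then cost $\epsilon_1^{-2}/\epsilon$ timesteps, and errors below $\epsilon_1$ cost $\epsilon_1\epsilon^{-2}/\epsilon$. The two balance at $\epsilon_1=\epsilon^{2/3}$.

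Other algorithms attain the exponent $2$. Their bounds include $|S||A|H^6/\epsilon^2$ \cite{szita}, $|S||A|H^7/\epsilon^2$ \cite{dong} and $|S|^2|A|H^3/\epsilon^2$ \cite{lattimore}. Zhang, Zhou and Ji \cite{zhang} match the general lower bound $|S||A|H^3/\epsilon^2$ of \cite{lattimore} for very small $\epsilon$. At every accuracy they obtain $|S||A|H^{5.5}/\epsilon^2$. A by-product of our analysis is that logarithmically many Delayed parents improve the latter to $|S||A|H^4/\epsilon^2$. No hybrid here is claimed to be minimax optimal. The variant of Delayed Q-learning in \cite{prashant} is analyzed under a locality assumption and a different criterion, so its bound is not comparable.

Several ingredients are borrowed. Summing clipped Bellman residuals, and running two update schedules on one table, are ideas of \cite{zhang}. Total-variance arguments come from \cite{azar2013,lattimore}, and splitting the model error around $v^*$ from \cite{azar2017}. The batch sizes for $k$ parents follow the grid for batched bandits \cite{perchet}. Lemma~\ref{ring} extends the hard instance of \cite{dong}. Throughout, \ddq\ means the listing in the arXiv version of \cite{ddq}. No novelty is claimed for replanning after each update, which may also appear in the journal version. The contribution is the tuning and the matching bounds.

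Section~\ref{pre} fixes notation and Section~\ref{alg} defines the hybrids. Section~\ref{ana} proves the upper bounds and Section~\ref{hard} the lower bounds. The supporting lemmas are proved in the Appendix.

\section{Technical Preliminaries}\label{pre}

A finite \mdp\ $\{S,A,R,T,\gamma\}$ has rewards $R(s,a)\in[0,1]$, transition probabilities $T$ and discount factor $\gamma\in(0,1)$. Each state offers a nonempty subset of the ordered action set $A$. The optimal value function is $v^*$, and $\pi^*$ is an optimal policy.

For a pair $x=(s,a)$ and $f:S\to\mathbb R$, let $T_xf$ and $\Var_xf$ be the mean and variance of $f$ at the next state. The learner follows one trajectory $x_t=(s_t,a_t)$, without resets. We write $\E_t$ for expectation given the history up to and including $s_t$, and $z^+=\max\{z,0\}$.

\begin{definition}
Timestep $t$ is a \emph{mistake} of algorithm $\mathcal A$ if
\[
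v^{\mathcal A_t}(s_t):=\E_t\sum_{i\ge0}\gamma^iR(x_{t+i})<v^*(s_t)-\epsilon .
\]
The \emph{sample complexity} is the least $N\in[0,\infty]$ with the following property. On every \mdp\ with discount $\gamma$, at most $|S|$ states and at most $|A|$ actions, and from every initial state, $\mathcal A$ makes at most $N$ mistakes with probability at least $1-\delta$.
\end{definition}

We take $0<\epsilon\le H$ and $0<\delta<1$. A tuning may depend on $|S|,|A|,\gamma,\epsilon,\delta$. The notation $\tO$ hides powers of $\ln\Lambda$, where $\Lambda=3|S||A|H^2/(\epsilon\delta)$. The letters $c,C$ denote positive absolute constants.

The following facts are standard. Part (a) is Hoeffding's inequality, (b) is Ville's inequality for an exponential martingale, and (c) follows from Jensen's inequality and $e^z\le1+z+z^2$ for $z\le1$.

\begin{lemma}\label{conc}
Let $\max f-\min f\le F$, $0<\nu\le1/F$ and $L>0$. Let $\hat T^n_xf$ be the mean of $f$ over the first $n$ of a sequence of independent successors of $x$.
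\begin{enumerate}
\item[(a)] For fixed $n$, with probability at least $1-e^{-L}$, $\hat T_x^nf\le T_xf+F\sqrt{L/n}$.
\item[(b)] With probability at least $1-e^{-L}$, for all $n$, $\hat T_x^nf\le\nu^{-1}\ln T_xe^{\nu f}+L/(\nu n)$.
\item[(c)] $T_xf\le\nu^{-1}\ln T_xe^{\nu f}\le T_xf+\nu\Var_xf$.
\end{enumerate}
\end{lemma}

\section{Eager DDQ Algorithm}\label{alg}

A \emph{hybrid} has $k\ge0$ Delayed parents and at most one R-max parent. They share a table $Q$, with $v(s)=\max_aQ(s,a)$. A subscript $t$ refers to the start of timestep $t$.

A Delayed parent has a batch size $m\ge1$ and a threshold $\eta>0$, and keeps its own batches. The R-max parent has a threshold $m_2$, and $m_2=\infty$ means that it is absent. A pair is \emph{known} once it has been tried $m_2$ times, and $\hat T_x$ is the empirical law of all its observed successors. A timestep is \emph{successful} if a type-1 update (line~\ref{typeone} of Algorithm~\ref{code}) takes place or a pair becomes known. Line~\ref{open} restates the $\mathsf{learn}$ flags of \cite{strehl2006,ddq}.

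\begin{algorithm}[h]
\caption{A hybrid}\label{code}
\begin{algorithmic}[1]
\State $Q(x)\gets H$ for all $x$
\For{$t=1,2,\dots$}
\State let $a_t$ be the first action maximizing $Q(s_t,\cdot)$
\For{each Delayed parent with no open batch for $x_t$}
\State open one if $x_t$ is untried, or if the last one opened at $b$ and some timestep in $[b,t)$ was successful\label{open}
\EndFor
\State observe $R(x_t)$ and $s_{t+1}$; add the target $R(x_t)+\gamma v_t(s_{t+1})$ to every open batch for $x_t$
\For{each Delayed parent $(m,\eta)$ whose open batch for $x_t$ holds $m$ targets}
\State close the batch, and let $\bar U$ be its mean
\State \textbf{if} $Q(x_t)-\bar U\ge2\eta$ \textbf{then} $Q(x_t)\gets\bar U+\eta$\label{typeone}
\EndFor
\State resolve the model if the lazy or eager rule calls for it
\EndFor
\end{algorithmic}
\end{algorithm}

A model resolution (a type-2 update) makes $I=\lceil H\ln(H/\epsilon_2)\rceil$ sweeps over the known pairs. As in \cite{ddq}, the planning accuracy always satisfies $\epsilon_2\le\epsilon/H$. There are two rules.
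\begin{itemize}
\item \emph{Lazy.} When a pair becomes known, run the backups $Q(x)\gets R(x)+\gamma\hat T_xv$ on a copy of the table. Then replace $Q$ by its entrywise minimum with the copy.
\item \emph{Eager.} At every successful timestep, run synchronous backups $Q(x)\gets\min\{Q(x),R(x)+\gamma\hat T_xv\}$ on the table itself.
\end{itemize}

With one Delayed parent $(m_1,\epsilon_1)$, the lazy rule gives \ddq\ and the eager rule gives eager \ddq. As in \cite{ddq}, Delayed Q-learning is \ddq\ with $m_2=\infty$, and R-max is \ddq\ with no Delayed parent, written $m_1=\infty$.

\begin{lemma}\label{basic}
The entries of $Q$ lie in $[0,H]$, never increase, and change only at successful timesteps. There are at most $\kappa=|S||A|(1+H/\eta_{\min})$ such timesteps, where $\eta_{\min}$ is the smallest Delayed threshold ($\infty$ if there is none). Each parent opens at most $\kappa+1$ batches per pair. Moreover:
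\begin{enumerate}
\item[(a)] After an eager resolution, $Q(x)\le R(x)+\gamma\hat T_xv+\epsilon_2$ for every known $x$.
\item[(b)] After a lazy resolution, $Q\le\hat Q+\epsilon_2$, where $\hat Q$ is the fixed point of the backups with the unknown entries held fixed.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{Abasic}.\end{proof}

\section{PAC Analysis of the Hybrid Algorithms}\label{ana}

The usual analysis \cite{strehl2009} counts visits to inaccurate pairs. To see the benefit of a coarse parent, each visit must instead be weighted by the size of its error. With $C_0$ a sufficiently large absolute constant, put
\begin{gather*}
L=\lceil C_0\ln^2\Lambda\rceil,\qquad \theta=\frac{\epsilon}{1000H},\qquad\lambda=\frac\theta H,\qquad
\beta(m)=\min\Big\{2H\sqrt{\frac Lm},\ \frac L{\lambda m}\Big\},\\
m_*=\Big\lceil\frac L{\lambda\theta}\Big\rceil=\tO\Big(\frac{H^3}{\epsilon^2}\Big),\qquad k_*=1+\lceil\log_2m_*\rceil .
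\end{gather*}

\begin{definition}
A hybrid is \emph{calibrated} if $k\le k_*$, every Delayed parent has $\eta=\theta+\beta(m)$, $m_2\ge m_*$ and $\epsilon_2\le\theta$.
\end{definition}

All hybrids in this section are calibrated. By Lemma~\ref{basic}, the total number of pairs and batches is at most $k_*$ times a polynomial in $\Lambda$. A union bound over a constant number of events per pair or batch, each of probability $e^{-L}$, therefore costs at most $e^{-L/2}$.

\begin{lemma}[Optimism]\label{opt}
With probability at least $1-e^{-L/2}$, $v_t\ge v^*-9\theta H$ for all $t$.
\end{lemma}
\begin{proof}See Appendix~\ref{Aopt}.\end{proof}

\begin{definition}
Let $g_t=(v_t-v^*+9\theta H)^+$. The \emph{residual}, the \emph{variance allowance} and the \emph{excess above $\tau$} are
\[
\rho_t=Q_t(x_t)-R(x_t)-\gamma T_{x_t}v_t,\qquad
\sigma_t=2\lambda\Var_{x_t}v_t+\frac{\Var_{x_t}g_t}{16H},\qquad
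e_t(\tau)=(\rho_t-\gamma\sigma_t-\tau)^+ .
\]
\end{definition}

The next lemma shows that only the excess has to be paid for.

\begin{lemma}\label{count}
Let $\tau\ge\theta$ and $B\ge|S|H$. Suppose that $\sum_te_t(\tau)\le B$ with probability at least $1-\delta'$. Then, with probability at least $1-2H\delta'/\theta-2^{-L}$,
\[
\sum_t\big(v_t(s_t)-v^{\mathcal A_t}(s_t)-18\tau H\big)^+\le12HBL .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{Acount}.\end{proof}

Each kind of parent limits the excess in its own way. For a pair $x$, let $t_n$ be the time of its $n$th visit and $q_n=Q_{t_n}(x)$. Put $q_n=0$ if there is no $n$th visit.

\begin{lemma}\label{track}
With probability at least $1-e^{-L/2}$, for every Delayed parent $(m,\eta)$, every pair and every visit $n$ to it,
\[
\rho_{t_n}-\gamma\sigma_{t_n}\le3\eta+q_n-q_{n+2m}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{Atrack}.\end{proof}

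\begin{lemma}\label{known}
Suppose the rule is eager and $m_2\ge m_*+128|S|HL/\theta$. With probability at least $1-2e^{-L/2}$, $e_t(5\theta)=0$ whenever $x_t$ is known at the start of timestep $t$.
\end{lemma}
\begin{proof}See Appendix~\ref{Aknown}.\end{proof}

Without a model, a parent with long batches lags behind changes in the table. The coarser parents limit how much change is left.

\begin{lemma}\label{drift}
Suppose $m_2=\infty$, and let the Delayed parents be $(\ell_j,\eta_j)$ with $\ell_1\le\dots\le\ell_k$. With probability at least $1-e^{-L/3}$,
\[
\sum_te_t(3\eta_k)\le C|S||A|H\Big(\ell_1+kL\sum_{j<k}\ell_{j+1}\eta_j\Big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{Adrift}.\end{proof}

These lemmas give the first main result.

\begin{theorem}\label{upper}
Calibrated hybrids satisfy the following bounds.
\begin{enumerate}
\item[(i)] Eager \ddq\ with $m_2=m_*+\lceil128|S|HL/\theta\rceil$ and $m_1=\lceil m_2^{2/3}\rceil$ has
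\[
N=\tO\bigg(\frac{|S||A|H^4}{\epsilon^{7/3}}\Big(1+\frac{|S|\epsilon}H\Big)^{2/3}\bigg).
\]
\item[(ii)] With $m_1=m_*$ and any $m_2\in[m_*,\infty]$, \ddq\ has $N=\tO(|S||A|H^5/\epsilon^3)$. This includes Delayed Q-learning.
\item[(iii)] For $1\le k\le k_*$, some hybrid of $k$ Delayed parents alone has $N=\tO\big(|S||A|H^6/\epsilon^{2+1/(2^k-1)}\big)$. For $k=k_*$, one has $N=\tO(|S||A|H^4/\epsilon^2)$ with suitable batch sizes.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $B\ge|S|H$ and $\sum_te_t(6\theta)\le B$ with probability at least $1-e^{-L/3}$. On the event of Lemma~\ref{opt}, every mistake contributes at least $\epsilon-117\theta H\ge\epsilon/2$ to the sum in Lemma~\ref{count} with $\tau=6\theta$. For large $C_0$, the failure probabilities add up to less than $\delta$. Hence
\begin{equation}\label{NB}
N\le24HBL/\epsilon .
\end{equation}
It remains to find $B$. Since $q_n$ is non-increasing, $\sum_n(q_n-q_{n+2m})\le2mH$.

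(i) By Lemma~\ref{known}, only the first $m_2$ visits to each pair have any excess. By Lemma~\ref{track}, their excesses add up to at most $3m_2\beta(m_1)+2m_1H=\tO(Hm_2^{2/3})$. Thus $B=\tO(|S||A|Hm_2^{2/3})$. Substitute this and $m_2=\tO\big(H^3\epsilon^{-2}(1+|S|\epsilon/H)\big)$ into \eqref{NB}.

(ii) Here $\epsilon_1\le2\theta$, so Lemma~\ref{track} gives $B=2|S||A|m_*H$.

(iii) Let $\alpha=1/(2-2^{1-k})$ and $\ell_j=\lceil m_*^{\alpha(2-2^{1-j})}\rceil$. Then $\ell_k=m_*$, so $3\eta_k\le6\theta$. Also $\ell_1\le2m_*^\alpha$ and
\[
\ell_{j+1}\eta_j\le m_*\theta+2H\sqrt L\,\ell_{j+1}/\sqrt{\ell_j}=\tO(Hm_*^\alpha).
\]
Lemma~\ref{drift} and \eqref{NB} give $N=\tO(|S||A|H^{3+3\alpha}/\epsilon^{1+2\alpha})$, where $\alpha\le1$ and $1+2\alpha=2+1/(2^k-1)$.

For $k=k_*$ take $\ell_j=2^{j-1}$ instead. Then $\ell_k\ge m_*$ and $\ell_{j+1}\eta_j\le2m_*\theta+2L/\lambda=\tO(H^2/\epsilon)$. Hence $B=\tO(|S||A|H^3/\epsilon)$.
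\end{proof}

In \cite{zhang}, mistakes are defined through the stationary greedy policy $\pi_t$. The last bound also holds in that sense. Indeed, $\mathcal A_t$ follows $\pi_t$ until the next successful timestep, so
\[
v^{\mathcal A_t}(s_t)-v^{\pi_t}(s_t)\le\E_t\sum_i\gamma^iH\,\mathbf 1\{t+i\text{ is successful}\}.
\]
Including these terms in $X_t$ in Appendix~\ref{Acount} changes constants and adds $\kappa H=\mathcal O(|S||A|H^3/\epsilon)$ to $B$.

\section{Results on Difficult-to-Learn MDPs}\label{hard}

This section compares the algorithms on explicit \mdp s, with arbitrary batch sizes and thresholds. For a large absolute constant $C_1$, assume
\begin{equation}\label{regime}
H\ge16,\qquad\epsilon\le10^{-4},\qquad\delta\le\tfrac12,\qquad|A|\ge2,\qquad|S|\ge C_1\ln(H/\epsilon).
\end{equation}

The first \mdp\ charges a hybrid for waiting. Let $\mu(\Delta)$ be the minimum of $m_2$ and the batch sizes of those Delayed parents that have $2\eta\le\Delta$.

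\begin{lemma}\label{ring}
Every hybrid has $N\ge c|S||A|\,\mu(\Delta)H\Delta/\epsilon$ for all $\Delta\in[16\epsilon,H]$.
\end{lemma}
\begin{proof}See Appendix~\ref{Aring}.\end{proof}

The next lemma restricts coarse thresholds. Part (b) is the reason why \ddq\ cannot use the tuning of Theorem~\ref{upper}(i): a coarse update after the last resolution can leave the table wrong forever.

\begin{lemma}\label{coarse}
Suppose $N<\infty$.
\begin{enumerate}
\item[(a)] If $m_2=\infty$, then some Delayed parent has $\eta\le\epsilon/H$.
\item[(b)] If the hybrid is \ddq\ with $m_1<m_2<\infty$ and $\epsilon_1\le H/4$, then $\epsilon_1\le8\epsilon/H$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{Acoarse}.\end{proof}

Small samples are excluded as well, because an underestimate is never undone.

\begin{lemma}\label{small}
Suppose $N<\infty$.
\begin{enumerate}
\item[(a)] Every Delayed parent has $m\ge cH^2/(\epsilon+\eta)^2$. If $\eta\le8\epsilon/H$, then $m\ge cH^3/\epsilon^2$.
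\item[(b)] Suppose the rule is eager, or the hybrid is \ddq\ with $m_1\ge m_2$ or $\epsilon_1>H/4$. Then $m_2\ge cH^3/\epsilon^2$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{Asmall}.\end{proof}

\begin{theorem}\label{lower}
Under \eqref{regime}, the following hold for every tuning.
\begin{enumerate}
\item[(i)] Eager \ddq\ has $N\ge c|S||A|H^4/\epsilon^{7/3}$.
\item[(ii)] Delayed Q-learning, R-max and \ddq\ have $N\ge c|S||A|H^5/\epsilon^3$.
\item[(iii)] A hybrid of $k\ge1$ Delayed parents alone has $N\ge c|S||A|H^3/\epsilon^{2+1/(2^k-1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $N<\infty$. In each case we choose $\Delta$, bound $\mu(\Delta)$, and apply Lemma~\ref{ring}.

(i) By Lemma~\ref{small}(b), $m_2\ge cH^3/\epsilon^2$. If $m_1=\infty$ or $\epsilon_1\ge\epsilon^{2/3}$, take $\Delta=\epsilon^{2/3}\ge16\epsilon$, for which $\mu(\Delta)=m_2$. Otherwise Lemma~\ref{small}(a) gives $m_1\ge cH^2/\epsilon^{4/3}$. Then $\mu(H)\ge cH^2/\epsilon^{4/3}$, and we take $\Delta=H$.

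(ii) We show that $\mu(H/2)\ge cH^3/\epsilon^2$. If $m_2=\infty$, this follows from Lemmas~\ref{coarse}(a) and~\ref{small}(a). Let $m_2<\infty$. If $m_1<m_2$ and $\epsilon_1\le H/4$, it follows from Lemmas~\ref{coarse}(b) and~\ref{small}(a). In the remaining case $\mu(H/2)=m_2$, and Lemma~\ref{small}(b) applies.

(iii) For $0\le j\le k$, put $\alpha_j=(1-2^{-j})/(1-2^{-k})$ and $\Delta_j=16\epsilon^{\alpha_j}$. By Lemma~\ref{coarse}(a), one parent has $2\eta\le\Delta_k$. So one of the $k$ intervals $(\Delta_j,\Delta_{j-1}]$ contains none of the numbers $2\eta$. For that $j$, Lemma~\ref{small}(a) gives $\mu(\Delta_{j-1})\ge cH^2/\Delta_j^2$. Take $\Delta=\Delta_{j-1}$. The resulting exponent of $1/\epsilon$ is $1+2\alpha_j-\alpha_{j-1}=2+1/(2^k-1)$.
\end{proof}

\section{Conclusion}

A hybrid of Delayed Q-learning and R-max can be polynomially better than every tuning of either parent. This happens when the model-free parent is coarse and the model propagates its corrections at once. The exact exponent of $1/\epsilon$ is then $7/3$, against $3$ for \ddq. The price is up to $|S||A|(1+H/\epsilon_1)$ model resolutions instead of $|S||A|$. Two questions remain open here: the exact order of eager \ddq\ when $|S|\gg H/\epsilon$, and the exact power of $H$ for $k\ge2$ Delayed parents.

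\appendix

\section{Proof of Lemma~\ref{basic}}\label{Abasic}

Targets are nonnegative, and no update raises an entry. A type-1 update lowers an entry by at least $\eta_{\min}$, and each pair becomes known at most once. This gives $\kappa$. Consecutive opening times $b<b'$ require a successful timestep in $[b,b')$, which bounds the number of batches.

Let $Q^0$ be the table before a resolution. Let $\mathcal B$ back up the known entries and set the others to $Q^0$. It is a monotone $\gamma$-contraction in the maximum norm. Each lazy sweep, synchronous or in place, shrinks the distance to $\hat Q$ by a factor $\gamma$. Since $\gamma^IH\le\epsilon_2$, (b) follows.

The eager iterates decrease, so
\[
Q^{i+1}=\min\{Q^i,\mathcal BQ^i\}=\min\{Q^0,\mathcal BQ^i\}.
\]
The last map is also a $\gamma$-contraction. Hence $Q^I\le Q^{I+1}+\gamma^IH\le\mathcal BQ^I+\epsilon_2$, which is (a).

\section{Proof of Lemma~\ref{opt}}\label{Aopt}

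Let $\phi(z)=z+4\lambda z^2-9\theta H$ and $w=\phi\circ v^*$. Then $v^*-9\theta H\le w\le H$. Since $\phi$ is $2$-Lipschitz on $[0,H]$, $w$ has range at most $2H$ and $\Var_xw\le4\Var_xv^*$.

Fix $x=(s,\pi^*(s))$ and put $u=T_xv^*$. We have
\[
T_xw=\phi(u)+4\lambda\Var_xv^*\ge\phi(u)+\lambda\Var_xw .
\]
Also $v^*(s)=R(x)+\gamma u$ and $v^*(s)^2-\gamma u^2\le v^*(s)^2-\gamma^2u^2\le2H$. Therefore
\begin{equation}\label{sub}
w(s)-R(x)-\gamma\phi(u)\le8\lambda H-9\theta=-\theta .
\end{equation}

We may draw the $m$ successors of a batch when it opens. Given the history, they are independent samples from $T_x$. Apply Lemma~\ref{conc} to $-w$ with $\nu=\lambda$. With probability at least $1-e^{-L/2}$, the following hold for all such $x$. The mean of $w$ over every batch of size $m$ is at least $\phi(u)-\beta(m)$, and $\hat T_x^nw\ge\phi(u)-\theta$ for all $n\ge m_*$.

On this event, $Q(s,\pi^*(s))\ge w(s)$ for all $s$ in every table, including the working copies. This is true initially. If it holds before some assignment, all values of $v$ used so far dominate $w$. A type-1 update of $x$ then writes at least $R(x)+\gamma\phi(u)-\beta(m)+\eta$. A model backup gives at least $R(x)+\gamma\phi(u)-\theta$. Both are at least $w(s)$ by \eqref{sub}.

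\section{Proof of Lemma~\ref{count}}\label{Acount}

Put $d_t=v_t(s_{t+1})-v_{t+1}(s_{t+1})\ge0$. By monotonicity, $\sum_td_t\le|S|H$. Define
\[
D_t=\E_t\sum_{i\ge0}\gamma^i(\rho_{t+i}^++d_{t+i}),\qquad X_t=\E_t\sum_{i\ge0}\gamma^i(e_{t+i}(\tau)+d_{t+i}).
\]
Iterating $v_t(s_t)=R(x_t)+\rho_t+\gamma\E_t[v_{t+1}(s_{t+1})+d_t]$ gives $v_t(s_t)-v^{\mathcal A_t}(s_t)\le D_t$.

\emph{Variances.} Let $f_t:S\to[0,F]$ and $h_t\ge0$ be determined by the history. Suppose that $f_t(s_t)-\gamma T_{x_t}f_t\le h_t$ and $f_t(s_{t+1})-f_{t+1}(s_{t+1})\le d_t$. Then
\[
\gamma\Var_{x_t}f_t\le\gamma T_{x_t}(f_t^2)-(\gamma T_{x_t}f_t)^2
\le\gamma\E_t[f_{t+1}(s_{t+1})^2]-f_t(s_t)^2+2F(h_t+\E_td_t).
\]
The squares telescope under discounted summation, so
\[
\E_t\sum_i\gamma^{i+1}\Var_{x_{t+i}}f_{t+i}\le2F\,\E_t\sum_i\gamma^i(h_{t+i}+d_{t+i}).
\]
For $f_t=v_t$ we may take $F=H$ and $h_t=1+\rho_t^+$. For $f_t=g_t$ we may take $F=2H$ and $h_t=9\theta+\rho_t^+$, because $v^*(s_t)\ge R(x_t)+\gamma T_{x_t}v^*$. Since $\rho_t^+\le\tau+\gamma\sigma_t+e_t(\tau)$,
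\[
D_t\le\tau H+4\theta(H+D_t)+\tfrac14(9\theta H+D_t)+X_t .
\]
As $\theta\le\min\{\tau,10^{-3}\}$, this gives $D_t\le16\tau H+2X_t$.

\emph{Summation.} Let $G$ be the event $\sum_te_t(\tau)\le B$. Put
\[
Z_t=\mathbf 1_G\sum_i\gamma^i(e_{t+i}(\tau)+d_{t+i}),\qquad Y_t=\E_tZ_t .
\]
By Doob's maximal inequality, $\E_t\mathbf 1_{G^c}\le\theta/(2H)$ for all $t$, except with probability $2H\delta'/\theta$. Since $e_t(\tau)+d_t\le2H$, we then have $X_t\le Y_t+\theta H$. Hence $D_t\le18\tau H+2Y_t$.

On every trajectory $\sum_tZ_t\le2HB$. So $Y_t\le2HB$, and from any stopping time onward the conditional expected sum of the $Y_t$ is at most $2HB$. Split time into blocks, ending each block as soon as its sum of $Y_t$ exceeds $4HB$. Each block has sum at most $6HB$. By Markov's inequality, each is completed with conditional probability at most $1/2$. Thus $\sum_tY_t\le6HBL$ except with probability $2^{-L}$, and the lemma follows.

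\section{Proof of Lemma~\ref{track}}\label{Atrack}

Write $\bar T_xf=\lambda^{-1}\ln T_xe^{\lambda f}$, which is monotone in $f$. Consider a batch for $x$ opened at time $b$. Its targets are at most those computed from $v_b$. By Lemma~\ref{conc} and a union bound, with probability at least $1-e^{-L/2}$ every completed batch has
\[
\bar U\le R(x)+\gamma\bar T_xv_b+\beta(m).
\]
Once the batch is closed, $Q(x)\le\bar U+2\eta$, whether or not an update took place.

Let $t=t_n$. If visit $n+2m$ does not occur, the claim follows from $\rho_t\le q_n$. Otherwise we find a batch that closes before that visit and has $v_b\le v_t$.

If a batch opens at one of the visits $n,\dots,n+m$, it qualifies. If none does, consider the last batch opened before $t$. It closes before visit $n+m$. Since no batch opens at that visit, $[b,t_{n+m})$ contains no successful timestep. Thus $v_b=v_t$, and this batch qualifies.

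By Lemma~\ref{conc}(c) and $\beta(m)\le\eta$,
\[
q_{n+2m}\le R(x)+\gamma\bar T_xv_t+3\eta\le q_n-\rho_t+\gamma\sigma_t+3\eta .
\]

\section{Proof of Lemma~\ref{known}}\label{Aknown}

Let $\mathcal V$ be the set of functions $S\to[0,H]$ whose values are multiples of $\theta$. Then $|\mathcal V|\le e^{|S|L}$. Put $\nu=1/(64H)$. Apply Lemma~\ref{conc}(b,c) to $v^*$, and to each $v'-v^*$ with $2|S|L$ in place of $L$. With probability at least $1-e^{-L/2}$, for all $x$, all $n\ge m_2$ and all $v'\in\mathcal V$,
\[
(\hat T_x^n-T_x)v^*\le\lambda\Var_xv^*+\theta,\qquad
(\hat T_x^n-T_x)(v'-v^*)\le\nu\Var_x(v'-v^*)+\theta .
\]

Work also on the event of Lemma~\ref{opt}, where $g_t$ and $v_t-v^*$ differ by a constant. Let $x=x_t$, and round $v_t$ down to $v'\in\mathcal V$. Then
\[
\Var_xv^*\le2\Var_xv_t+2\Var_xg_t,\qquad\Var_x(v'-v^*)\le2\Var_xg_t+2\theta^2,
\]
and $(\hat T^n_x-T_x)(v_t-v')\le\theta$. Since $2\lambda+2\nu\le1/(16H)$, adding the three error terms gives $(\hat T_x^n-T_x)v_t\le\sigma_t+4\theta$.

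Suppose $x$ is known at the start of timestep $t$. The last successful timestep ended with a resolution that used some $n\ge m_2$ samples of $x$, and the table has not changed since. By Lemma~\ref{basic}(a),
\[
\rho_t\le\epsilon_2+\gamma(\hat T_x^n-T_x)v_t\le\gamma\sigma_t+5\theta .
\]

\section{Proof of Lemma~\ref{drift}}\label{Adrift}

We construct $B_j$ and $\delta_j$ such that $\sum_te_t(3\eta_j)\le B_j$ except with probability $\delta_j$. Lemma~\ref{track} allows $B_1=2|S||A|H\ell_1$ and $\delta_1=e^{-L/2}$.

Given $B_j$, work on this event, on the events of Lemmas~\ref{opt} and~\ref{track}, and on that of Lemma~\ref{count} with $\tau=3\eta_j$. Put $m=\ell_{j+1}$ and $K=\lceil24HLk\rceil$.

First consider the visits $n$ to a pair for which $n\le Km$ or visit $n+2m$ does not occur. There are at most $(K+2)m$ of them per pair. Since $e_t(3\eta_{j+1})\le e_t(3\eta_j)+3\eta_j$, their total contribution is at most
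\[
B_j+3|S||A|(K+2)m\eta_j .
\]

Now let $x=(s,a)$ be a pair that has other visits. It is greedy at each visit, so $q_n=v_{t_n}(s)\ge v^*(s)-9\theta H$. By Lemma~\ref{track}, telescoping and monotonicity, these other visits contribute at most
\[
2m\big(q_{Km+1}-v^*(s)+9\theta H\big)\le\frac2K\sum_{n\le Km}\big(v_{t_n}(s)-v^{\mathcal A_{t_n}}(s)+9\theta H\big).
\]
By Lemma~\ref{count}, the sum of these bounds over all pairs is at most
\[
\frac2K\big(63|S||A|KmH\eta_j+12HB_jL\big)\le126|S||A|mH\eta_j+\frac{B_j}k .
\]

So we may take
\[
B_{j+1}=(1+1/k)B_j+C|S||A|HLk\,\ell_{j+1}\eta_j,\qquad\delta_{j+1}=3H\delta_j/\theta .
\]
The stated bound follows from $(1+1/k)^k\le e$. Finally, $k\ln(3H/\theta)=\mathcal O\big((\ln\Lambda+\ln L)\ln\Lambda\big)$, which is at most $L/6$ for large $C_0$. Thus $\delta_k\le e^{-L/3}$.

\section{Proof of Lemma~\ref{ring}}\label{Aring}

Put $p=16\epsilon/(H\Delta)\le1/H$ and $n=\lfloor|S|/3\rfloor$. The states are $u_i,z_i,w_i$, with $i$ taken modulo $n$. The run starts at $u_1$.
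\begin{itemize}
\item At $u_i$ there are two actions, both with reward $1$. The first moves to $z_i$ with probability $p$ and otherwise stays. The second always stays.
\item At $z_i$ there are $|A|$ actions. Each has reward $1$ and moves to $w_i$.
\item At $w_i$ there is one action, with reward $1-\Delta/H$. It moves to $u_{i+1}$ with probability $1/H$ and otherwise stays.
\end{itemize}
Here $v^*(u_i)=H$. Repeating the first action until $u_i$ is left loses at least
\[
\frac{\gamma p}{1-\gamma+\gamma p}\cdot\gamma\cdot\frac{\Delta/H}{1-\gamma^2}\ge\frac{pH\Delta}8=2\epsilon .
\]

All rewards are at least $1-\Delta/H$. By induction, all entries and targets are at least $H-\Delta$. So a parent with $2\eta>\Delta$ never updates.

Write $\mu=\mu(\Delta)$. While $z_i$ has had fewer than $|A|\mu$ visits, one of its actions has had fewer than $\mu$. That action is unknown and its entry is $H$. By induction, every target or backup for the first action at $u_i$ equals $H$, so that action is selected.

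Consequently, every timestep spent at any $u_i$ during the first $|A|\mu$ laps is a mistake. If $\mu=\infty$, we are done. Otherwise the number of these timesteps is a sum of $K=n|A|\mu$ independent geometric variables of mean $1/p$. It is at most $K/(10p)$ only if $\lfloor K/(10p)\rfloor$ trials yield $K$ successes. By Markov's inequality this has probability at most $1/10$. Thus $N\ge K/(10p)$.

\section{Proof of Lemma~\ref{coarse}}\label{Acoarse}

(a) Take one state with two actions, with rewards $1-2\epsilon/H$ and $1$ in that order. If every threshold exceeds $\epsilon/H$, no update occurs. The first action is then played forever, at a loss of $2\epsilon$.

(b) Write $\eta=\epsilon_1$ and suppose $8\epsilon/H<\eta\le H/4$. Put $d=\min\{1,\eta/2\}$. The initial state $w$ has one action, with reward $1-3\eta/H$. It moves to $y$ with probability $\xi>0$ and otherwise stays. At $y$, action~1 has reward $1-d$ and stays, while action~2 has reward $1$ and moves to $w$.

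Since $v^*(y)\ge H-3\eta$, playing action~1 forever loses at least
\[
dH-3\eta\ge\min\{H/4,\ \eta H/4\}>\epsilon .
\]
Action~1 never receives a type-1 update. Indeed, when one of its batches closes, all targets are at least $1-d+\gamma Q(y,1)$, so $Q(y,1)-\bar U\le d<2\eta$.

Choose $\xi$ so small that, with probability at least $0.9$, the first $m_2$ transitions stay at $w$. The run then almost surely proceeds as follows.
\begin{enumerate}
\item The pair at $w$ becomes known. Its resolution gives $v(w)\le H-3\eta+\epsilon_2\le H-23\eta/8$.
\item At $y$, action~1 is played $m_2$ times. Action~2 is unknown and has entry $H$, so the resolution sets $Q(y,1)=H-d$.
\item Action~2 is played on the next $m_1$ visits to $y$. Its targets are at most $H-23\gamma\eta/8\le H-2\eta$. The update therefore gives $Q(y,2)\le H-\eta<H-d$. Since $m_1<m_2$, no resolution follows.
\item On returning to $y$ the learner plays action~1, and the table never changes again.
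\end{enumerate}
This produces infinitely many mistakes, contradicting $N<\infty$.

\section{Proof of Lemma~\ref{small}}\label{Asmall}

For (a), let $(m,\eta)$ be a Delayed parent. For (b), we may assume $m_2<\infty$, and we put $(m,\eta)=(m_2,0)$. We show that $N=\infty$ if some $p\in\{1,1/H\}$ satisfies
\begin{equation}\label{toosmall}
pm\ge1\qquad\text{and}\qquad H\sqrt{p/m}\ge2000(\epsilon p+\eta).
\end{equation}
This suffices. Taking $p=1$ gives $m>H^2/(2000(\epsilon+\eta))^2$. If $\eta\le8\epsilon/H$, that implies $m\ge H$, and then $p=1/H$ gives $m\ge cH^3/\epsilon^2$.

\emph{The \mdp.} The states are $+$, $-$ and $y_1,\dots,y_J$, where $J=\mathcal O(\ln(H/\epsilon))$ is chosen so that
\begin{equation}\label{J}
(1+JH^2/\epsilon)(19/20)^J\le1/10 .
\end{equation}
The states $+$ and $-$ have one action each, with rewards $1$ and $0$. Each stays with probability $1-\xi$ and otherwise moves to a uniformly random $y_i$. At $y_i$ the first action, \emph{wait}, has reward $\frac12-2\epsilon/H$ and stays. The second, \emph{toss}, has reward $\frac12$. It moves to each of $+$ and $-$ with probability $p/2$, and otherwise stays. The run starts at $-$.

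By symmetry, always tossing has value $H/2$ at $y_i$. Always waiting has value $H/2-2\epsilon$. By induction over updates, $Q(y_i,\text{wait})\ge H/2-2\epsilon$ at all times.

Call a run \emph{trapped} if it waits forever from some time $t_0$ on. For each $t_0$, L\'evy's zero--one law shows that $v^{\mathcal A_t}(s_t)\to H/2-2\epsilon$ almost surely on that event. So a trapped run almost surely makes infinitely many mistakes. A run that is not trapped almost surely tosses infinitely often at every $y_i$. We show that the run is trapped with probability greater than $1/2$.

\emph{Choice of $\xi$.} If the learner stays at $-$ for a long enough deterministic time, then $v(-)\le2\epsilon$. When $m_2<\infty$, this follows from the resolution after $m_2$ steps. Otherwise, Lemma~\ref{coarse}(a) supplies a parent with threshold at most $\epsilon/H$. Its batches keep producing updates until $v(-)/H<2\epsilon/H$.

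Choose $\xi>0$ so that this initial stay has probability at least $0.99$, and $\xi H^2/\epsilon\le0.01$. By the maximal inequality for sample means, which form a reversed martingale, the empirical frequency of leaving $-$ never exceeds $\epsilon/H^2$, except with probability $0.01$. Let $G$ be the intersection of these two events.

\emph{Unlucky samples.} Among $m$ independent tosses, let $n_+$ and $n_-$ count the moves to $+$ and $-$. Call the sample \emph{unlucky} if
\[
n_--n_+\ge\tfrac12\sqrt{pm}\qquad\text{and}\qquad n_-+n_+\le50pm .
\]
The variable $n_--n_+$ is symmetric, with second moment $pm$ and fourth moment at most $4(pm)^2$. By the Paley--Zygmund and Markov inequalities, a sample is unlucky with probability at least $9/128-1/50>1/20$.

Let $\hat T$ be the empirical law of an unlucky sample at $y_i$, and put $\hat p=(n_-+n_+)/m$. Suppose $f(+)\le H$, $f(-)\le2\epsilon$ and $f(y_i)\ge H/2-2\epsilon$. Centering $f$ at $H/2$ and using \eqref{toosmall} gives
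\begin{align}
\tfrac12+\gamma\hat Tf-f(y_i)
&\le-\frac{\gamma H}2\cdot\frac{n_--n_+}m+2\epsilon\hat p+2\epsilon\Big(\frac1H+\hat p\Big)\notag\\
&\le-\frac H8\sqrt{\frac pm}+202\epsilon p\ \le\ -2\eta-\frac{2\epsilon}H.\label{drop}
\end{align}

\emph{Part (a).} List this parent's batches of tosses, over all the $y_i$, in order of opening. Their outcomes may be drawn from an infinite i.i.d.\ list of samples of size $m$.

On $G$, apply \eqref{drop} with $f=v_b$ to an unlucky batch opened at time $b$. Since $v_b(y_i)=Q_b(y_i,\text{toss})$, that entry falls by at least $2\epsilon/H$ between the opening and the closing of the batch. Hence at most $JH^2/\epsilon$ unlucky batches are completed.

If the run is not trapped, every batch is completed. After the last successful timestep, exactly one more batch opens at each $y_i$. None of these $J$ batches is unlucky, since the table no longer changes. So the list contains $J$ consecutive samples that are not unlucky, either at its start or directly after one of its first $\lfloor JH^2/\epsilon\rfloor$ unlucky samples. By \eqref{J}, this has probability at most $1/10$. The run is therefore trapped with probability at least $0.88$.

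\emph{Part (b).} Draw the first $m_2$ tosses at each $y_i$ in advance. By \eqref{J}, with probability at least $0.9$ they form an unlucky sample for some $i$. We show that, on $G$, toss is played at most $m_2$ times at that $y_i$. The run is then trapped with probability at least $0.88$.

Under the eager rule, consider any resolution at which toss has exactly these $m_2$ samples. Afterwards, Lemma~\ref{basic}(a) and \eqref{drop} give
\[
Q(y_i,\text{toss})\le v(y_i)-2\epsilon/H+\epsilon_2<v(y_i).
\]
Every change to the table ends with a resolution, so toss is never selected there again.

Under the lazy rule, the hypothesis on $(m_1,\epsilon_1)$ prevents a type-1 update of wait before its $m_2$th play. So wait becomes known before toss is tried. Consider the resolution at the $m_2$th toss, and let $\hat v=\max_a\hat Q(\cdot,a)$. On $G$ we have $\hat v(-)\le\gamma\hat v(-)+\epsilon/H$, so $\hat v(-)\le\epsilon$. Since wait is known, $\hat v(y_i)\ge H/2-2\epsilon$.

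By \eqref{drop}, $\hat Q(y_i,\text{toss})\le\hat v(y_i)-2\epsilon/H$. Thus wait attains the maximum, and $\hat v(y_i)=H/2-2\epsilon$. Lemma~\ref{basic}(b) now gives $Q(y_i,\text{toss})<H/2-2\epsilon$. The entry of wait never falls below $H/2-2\epsilon$, so toss is never selected there again.

\end{document}
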